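# The Price of Personalizing for Everyone: A Tight Exponent for Selfish Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In selfish personalization, a client uses its peers' gradients to minimize its own nonconvex risk. We ask what is possible when all $M$ clients want this at once, each computes one stochastic gradient per round, and nobody knows who resembles whom. Call two clients neighbors if their gradients differ by at most $b$ everywhere. When $b$ is a small multiple of $\varepsilon$, a client served by $n$ known neighbors finds an $\varepsilon$-stationary point up to $n$ times faster than alone. We prove that providing this speedup to every client at once costs a factor $M^{\Theta(b^2/\varepsilon^2)}$ in the worst case. The upper bound is a polynomial-time protocol that assumes neither clusters nor separation and tolerates any number of Byzantine clients. The lower bound applies to every protocol, even when all clients are honest.

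## 1 Introduction

Federated learning lets many clients train on data that they cannot pool. When their distributions differ, one shared model may serve some of them badly. Personalized methods therefore try to give each client the benefit of similar peers while shielding it from the others.

Kiselman and Levy (2026) study the *selfish* form of this problem, in which all peers compute gradients at the model of one target client. They motivate it by networks, such as hospital consortia, in which every member has its own objective. In such a network every client is a target. Running a single-target method $M$ times multiplies each client's work by $M$, which cancels any speedup. Similar clients must instead find each other and share one trajectory, although their similarity is unknown and can be observed only at the points they query.

We determine the cost of this coordination. Write $\kappa=b/\varepsilon$ for the ratio of tolerated bias to desired accuracy. Our contributions are as follows.

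- **A protocol for all clients (Theorem 4.1).** Every honest client obtains the speedup of its own neighborhood, up to a factor $\exp(O(\kappa^2\ln M+(\kappa\ln M)^{2/3}))$ and logarithms. Neighborhoods may overlap arbitrarily, and any number of clients may be Byzantine.
- **An impossibility result (Theorem 5.1).** Under any protocol, a client with $M^{\Omega(\kappa^2)}$ neighbors may gain only a logarithmic power of $M$ over training alone. For small fixed $\kappa$, the worst-case overhead is therefore $M^{\Theta(\kappa^2)}$.
- **A separation between one target and all targets (Proposition 3.4).** A designated target pays only logarithmic factors at the same $\kappa$. The polynomial cost comes from serving everyone.

**Related Work.** Chayti et al. (2021) and Even et al. (2022) analyze weighted gradient averaging with known dissimilarities. Philippenko et al. (2025) adapt the weights using gradient differences at the target's model. Kiselman and Levy (2026) learn the weights online and prove their main guarantee for biases that are constant in time.

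Guarantees for clustered methods assume that different clusters are separated (Ghosh et al., 2020; Werner et al., 2023; Hashemi et al., 2024). The Federated-Clustering algorithm of Werner et al. also has every client evaluate every other client's model.

Our protocol borrows several ideas. Sattler et al. (2020) split a group recursively at stationary points of its average objective. Alistarh et al. (2018) and Allen-Zhu et al. (2021) remove Byzantine workers using cumulative scores. We also use random cosine features (Rahimi and Recht, 2007) and correlated sampling (Kleinberg and Tardos, 2002; Holenstein, 2007). Coupling many choices at once through Hellinger distance comes from Raz (2008) and Barak et al. (2008).

The exponent $\kappa^2$ is that of Euclidean locality-sensitive hashing (Andoni and Indyk, 2006; Motwani et al., 2007; O'Donnell et al., 2014). Here, however, the objects are gradient fields in the supremum norm, and the points that distinguish them must be found by optimization. Our lower bound combines the isoperimetric argument from hashing with a variant of the chains of Carmon et al. (2020) and Arjevani et al. (2023).

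## 2 Problem Setup

**Simultaneous personalization.** There are $M\ge2$ clients and an honest coordinator. An unknown, fixed subset of the clients is honest. Each honest client $j$ has an objective $f_j:\mathbb R^d\to\mathbb R$, and all start from a common point $w_0$.

**Assumption 2.1 (Smoothness).** For honest $j$, the gradient $\nabla f_j$ is $L$-Lipschitz and $f_j(w_0)-\inf f_j\le\Delta$.

**Assumption 2.2 (Bounded Variance).** An oracle call by honest $j$ at $w$ returns $g$ with $\mathbb Eg=\nabla f_j(w)$ and $\mathbb E\|g-\nabla f_j(w)\|^2\le\sigma^2$. Different calls use independent randomness.

In each of $T$ rounds, each client makes **at most one** oracle call. At the end, client $i$ outputs $\hat w_i$, and it succeeds if $\|\nabla f_i(\hat w_i)\|\le\varepsilon$.

The other clients are Byzantine and send arbitrary vectors. They know the objectives and all samples and coins drawn so far, including the honest reports of the current round.

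**The benchmark.** For honest $i$, define
$$H_i(b)=\{j\text{ honest}:\ \sup_w\|\nabla f_j(w)-\nabla f_i(w)\|\le b\},\qquad n_i(b)=|H_i(b)|.$$
Assume $\varepsilon^2\le L\Delta$, and put
$$N=\frac{L\Delta}{\varepsilon^2},\qquad \tau=\frac{\sigma^2}{\varepsilon^2},\qquad T^*(n)=N+\frac{N\tau}{n}+\tau .$$
Training alone takes $O(N+N\tau)$ rounds. Minibatch SGD with $n$ known neighbors, all working for one client, takes $O(N+N\tau/n)$ rounds. The term $N\tau/n$ cannot be improved in general, since $\Omega(N\tau)$ oracle calls are necessary (Arjevani et al., 2023, Theorem 3). The last term of $T^*$ is the cost of estimating a single gradient alone.

Throughout, $c$ and $C$ are positive absolute constants, $\delta\in(0,1/2]$ is a failure probability, $\Lambda=\ln(8MN/\delta)$, and $\kappa_0=1/(2\cdot10^5)$. We do not optimize constants or logarithms.

## 3 Our Basic Approach

**Design Philosophy: Solve the Problem or Expose a Disagreement.** A group cannot afford to compare its members accurately at every iterate, since that costs as much as training alone. We let the group follow its average gradient using small batches, and enlarge the batch only when the average looks small. The resulting reports serve as signatures. Neighbors get close signatures, while a client that finds no stationary point is distinguished from at least half of the group.

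**Formulation: Reports and Votes.** Fix an integer batch size $B\ge1$ and set
$$\varepsilon_0=\varepsilon/8,\quad K=\lceil\log_2(64N)\rceil,\quad t=2^KB,\quad \Gamma=40(K+2)^2.$$
For $0\le k\le K$, let $\lambda_k=2^{k-K}$ and $\theta_k=2+1/(K-k+1)$.

A *level-$k$ report* at $w$ is a sum of $2^kB$ fresh stochastic gradients at $w$, divided by $\varepsilon_0t$. An honest report has the form
$$x_j=\lambda_k\nabla f_j(w)/\varepsilon_0+\xi_j,\qquad \mathbb E\xi_j=0,\qquad \mathbb E\|\xi_j\|^2\le\lambda_k\nu,\qquad \nu=64\tau/t. \tag{1}$$
A client is *satisfied at $w$* if it sends a level-$K$ report at $w$ of norm at most $6$. If the noise in that report has norm at most $1$, then $\|\nabla f_j(w)\|\le7\varepsilon_0$.

Some members of a group are *voters*. A *banned* client loses its vote but continues to report.

**Algorithm 1: Probe$(G,a)$.** The input is a group $G$ and a probability vector $a$ on its voters. If there are no voters, return empty signatures. Otherwise start with $w=w_0$, $k=0$, the set $A$ of all voters, and scores $Z_j=0$.

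1. Every $j\in G$ sends a level-$k$ report $x_j$ at $w$.
2. Delete from $A$ each $j$ with $a(\{j':\|x_{j'}-x_j\|\le1\})\le1/2$. Stop if $a(A)\le1/2$. Otherwise let $\bar x$ be the $a$-weighted mean of the reports in $A$.
3. If $\|\bar x\|<\lambda_k\theta_k$, stop when $k=K$, and otherwise increase $k$ by one and go to step 1.
4. Let $u=\bar x/\|\bar x\|$, and let $x'_j$ be the preceding level-$(k-1)$ report. For $j\in A$ compute
$$I_j=\lambda_0\big(\langle x_j,u\rangle/\lambda_k-1\big)+\mathbf 1_{k\ge1}\langle x_j-2x_j',u\rangle .$$
If $Z_j+I_j>2$, ban $j$ and delete it from $A$. Otherwise add $I_j$ to $Z_j$.
5. Stop if $a(A)\le1/2$. Otherwise set $w\leftarrow w-(\varepsilon_0/L)u$ and $k\leftarrow0$, and go to step 1.

The *signature* $z_j$ is the concatenation of all reports of $j$ in the call.

The first part of $I_j$ measures claimed descent, which $\Delta$ limits for an honest client. The second measures inconsistency between two reports at the same point.

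A *batch* is one execution of step 1. We write $\lambda_\beta$ for the value of $\lambda_k$ in batch $\beta$. The next two lemmas hold for arbitrary reports. Proofs for this section are in Appendix A.

**Lemma 3.1 (Length).** A call has at most $\Gamma2^K$ batches, and
$$\sum_\beta\lambda_\beta\le\Gamma,\qquad \sum_\beta\lambda_\beta^2\le82 .$$
In particular, it lasts at most $\Gamma t$ rounds.

**Lemma 3.2 (Progress).** Suppose $G$ has a voter, and let $i\in G$. Either $i$ is satisfied during the call, or the voters $j$ that are banned or have $\|z_j-z_i\|>1/2$ carry weight at least $1/2$.

**Lemma 3.3 (Neighbors).** Let $i\in G$ be honest, $\kappa\le\kappa_0$, $H=H_i(\kappa\varepsilon)$ and $n=|H|$. Put
$$\rho=\Gamma^2\nu\,(1+2^K/n).$$
Conditionally on the history before the call:

- (a) $\mathbb E\|z_j-z_i\|^2\le5248\kappa^2+2\rho$ for every $j\in H\cap G$.
- (b) Some report of $i$ has noise of norm greater than $1$ with probability at most $\rho$.
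- (c) The expected number of members of $H$ banned in the call is at most $16n\rho$.

The coefficient of $\kappa^2$ in (a) does not depend on the length of the call. This is what allows a tight exponent.

### 3.1 Illustrative Case Study: One Target

Suppose everyone works for a designated honest client $i$. After each call, we can revoke the votes of all clients whose signatures are far from $z_i$. The number of voters then halves in each call until $i$ is satisfied.

**Proposition 3.4.** For $\kappa\le\kappa_0$, a designated honest client $i$ can succeed with probability $1-\delta$ whenever $T\ge C\Lambda^{10}\,T^*(n_i(\kappa\varepsilon))$.

## 4 Our Refined Approach

Without a designated target, the group must be divided in a way that suits all its members. A random cut of the signatures separates two neighbors with probability $O(\kappa)$. After $O(\log M)$ cuts, they remain together with probability at least $M^{-O(\kappa)}$. We improve the exponent to $\kappa^2$ by postponing the cuts.

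### 4.1 Postponing the Split

For $\ell$ consecutive splits, each client follows both branches and keeps a probability for each. Only then does it commit to one leaf.

**Algorithm 2: Stage$(G)$.** Take a binary tree of depth $\ell$, and set $\pi_j(\text{root})=1$ for $j\in G$.

1. Process the internal nodes $v$ in breadth-first order. At $v$, call Probe with weights $a_j\propto\sqrt{\pi_j(v)}$ on the current voters of $G$. Then draw a standard Gaussian vector $g$ and a uniform phase $\phi\in[0,2\pi)$. For every $j\in G$ set
$$q_j=\tfrac12+\tfrac14\cos(\langle g,z_j\rangle+\phi),\qquad \pi_j(v0)=q_j\pi_j(v),\qquad \pi_j(v1)=(1-q_j)\pi_j(v).$$
2. Draw a common i.i.d. sequence $(v_r,U_r)$, with $v_r$ a uniform leaf and $U_r$ uniform on $[0,1]$. Client $j$ chooses the first $v_r$ with $U_r\le\pi_j(v_r)$. Clients that choose the same leaf form a new group.

### 4.2 Final Algorithm

Set
$$h=\ln(8M),\qquad s=\max\{100\kappa,\ 1/(2000h)\},\qquad \ell=\min\{\lfloor s^{-2}\rfloor,\ \lceil(sh)^{2/3}\rceil\},$$
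$$J=\lceil2000h/\ell\rceil,\qquad p=e^{-s\sqrt\ell J},\qquad P=\lceil(2/p)\ln(2M/\delta)\rceil,\qquad Q=\lceil8\ln(2MP/\delta)\rceil .$$
Let $B$ be the largest integer with $P(J2^\ell\Gamma+Q)2^KB\le T$. If $B=0$, all clients output $w_0$.

**Algorithm 3.**

1. Perform $P$ *runs*. A run starts with all $M$ clients as voters in one group, and consists of $J$ stages. Different groups work in parallel, and a ban lasts until the end of the run. In each run, a client records the first point at which it is satisfied.
2. At each recorded point, the client computes $Q$ averages of $t$ fresh gradients and takes the median of their norms. It outputs the point with the smallest median, or $w_0$ if it recorded none.

The protocol uses at most $T$ rounds and runs in expected time polynomial in $M,d,T$. It needs neither $\sigma$ nor any information about the neighborhoods.

**Theorem 4.1 (Upper Bound).** Let $0\le\kappa\le\kappa_0$. With probability at least $1-\delta$, Algorithm 3 gives $\|\nabla f_i(\hat w_i)\|\le\varepsilon$ simultaneously for all honest clients $i$ such that
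$$T\ \ge\ C\Lambda^{10}\exp\!\Big(C\kappa^2\ln M+C(\kappa\ln M)^{2/3}\Big)\;T^*\big(n_i(\kappa\varepsilon)\big).$$

Taking $\kappa$ of order $1/\ln M$ makes the exponential factor constant and yields an oracle inequality.

**Corollary 4.2.** Given only $L,\Delta,T,\delta$, a protocol can ensure with probability $1-\delta$ that every honest client satisfies
$$\|\nabla f_i(\hat w_i)\|^2\le\tilde O\left(\min_{b\ge0}\Big\{b^2+\sigma\sqrt{\frac{L\Delta}{n_i(b)\,T}}\Big\}+\frac{L\Delta+\sigma^2}{T}\right),$$
where $\tilde O$ hides powers of $\ln(MT/\delta)$.

**Discussion.** For pure clusters, take $b=0$. Up to logarithms, every client then has the leading term $\sigma/\sqrt{n_iT}$ that Kiselman and Levy derive for one target. The biases of the other clients may vary or vanish along the trajectory. Both results are proved in Appendix B.

## 5 A Matching Lower Bound

**Theorem 5.1 (Lower Bound).** Let $0<\kappa\le1$, and let $n\ge1$ be an integer. Suppose that
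$$\tau\ge1,\qquad N\ge C(\ln M)^{3/2},\qquad nN\tau\le M^{c\kappa^2}.$$
For every randomized protocol with
$$T\le cN\tau/(\ln M)^{3/2},$$
there is an instance with all clients honest in which some client $i$ has $n_i(\kappa\varepsilon)\ge n$ and fails with probability at least $4/5$. The dimension is polynomial in $M$.

In the hard instance, each client has a public position on a hypercube. To succeed, it must solve a hidden chain attached to a cell near that position. A secret set of $n$ neighbors shares the same chains, but different cells carry independent chains. The neighbors can therefore help or recognize each other only by visiting the same cell, and hypercube isoperimetry makes this unlikely. The proof is in Appendix C.

To compare the two theorems, let $\mathrm{Price}(M,\kappa)$ be the infimum of factors $F$ with the following property. For all $1\le n,N,\tau\le M$, some protocol with at most $F\,T^*(n)$ rounds makes each honest client with $n_i(\kappa\varepsilon)\ge n$ succeed with probability at least $1/2$, on every instance.

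**Corollary 5.2.** For fixed $0<\kappa\le\kappa_0$ and $M\to\infty$,
$$M^{c\kappa^2-o(1)}\le\mathrm{Price}(M,\kappa)\le M^{C\kappa^2+o(1)},$$
with or without Byzantine clients.

*Proof.* The upper bound is Theorem 4.1 with $\delta=1/2$. For the lower bound, take $n=N=\tau=\lfloor M^{c\kappa^2/3}\rfloor$ in Theorem 5.1. Then $T^*(n)=3N$, while $\Omega(N^2/(\ln M)^{3/2})$ rounds are necessary. ∎

## 6 Conclusion

One client can exploit unknown neighbors at logarithmic cost. Serving all clients at once costs $M^{\Theta(b^2/\varepsilon^2)}$ in the worst case, and Byzantine clients do not change the order of this exponent.

Three gaps remain. The constants in the two exponents differ. Tightness is proved in the worst case over $(n,N,\tau)$, so the overhead may be smaller when $N$ is very large. Finally, the overhead is polylogarithmic for $\kappa=O(1/\ln M)$ and is not for $\kappa\gg\sqrt{\ln\ln M/\ln M}$, and we have not located the transition.

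## Appendix A. Proofs for Section 3

### A.1 Proof of Lemma 3.1

Any two reports that survive step 2 lie within distance $1$ of a common report, because two sets of weight greater than $1/2$ intersect. So the surviving reports have diameter at most $2$.

Call the batches from one reset of $k$ to the next a *stay*. Consider a stay that ends at level $k$ and after which the call continues. Let $A'$ and $A$ be the active sets after step 2 at levels $k-1$ and $k$, with $A'=A$ if $k=0$. Let $A''$ be the active set after step 4. Put $r=K-k$ and
$$g_k=\lambda_0+\mathbf 1_{k\ge1}\frac{\lambda_k}{(r+1)(r+2)} .$$

We have $\|\bar x\|\ge\lambda_k\theta_k\ge2\lambda_k$. If $k\ge1$, the preceding mean $\bar x'$ satisfies $2\|\bar x'\|<\lambda_k\theta_{k-1}$, and $\theta_k-\theta_{k-1}=1/((r+1)(r+2))$. The mean of the $x_j'$ over $A$ differs from $\bar x'$ by at most $2a(A'\setminus A)/a(A)$. Hence the weighted mean $\bar I$ of the $I_j$ over $A$ satisfies
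$$\bar I\ge g_k-4a(A'\setminus A)/a(A).$$

By the diameter bounds, the $I_j$ for $j\in A$ differ by at most $2+2+4=8$. Since $a(A'')>1/2$,
$$\sum_{j\in A''}a_jI_j\ \ge\ a(A'')\bar I-8a(A\setminus A'')\ \ge\ \tfrac12g_k-8a(A'\setminus A'').$$
The left side is the increase of $\sum_ja_jZ_j$, a quantity that never exceeds $2$. Each voter is deleted at most once. Summing over stays gives $\sum g_k\le20$, where the last stay is excluded.

Since $g_k\ge2^{-K}$, there are at most $20\cdot2^K+1$ stays, each with at most $K+1$ batches. This proves the first claim.

A stay ending at level $k$ contributes at most $2\lambda_k$ to $\sum\lambda_\beta$ and at most $\frac43\lambda_k^2$ to $\sum\lambda_\beta^2$. Moreover,
$$\lambda_k\le(K+1)(K+2)g_k,\qquad \lambda_k^2\le2^{-r}(r+1)(r+2)g_k\le3g_k .$$
Including the last stay, we get $\sum\lambda_\beta\le40(K+1)(K+2)+2\le\Gamma$ and $\sum\lambda_\beta^2\le\frac43\cdot61\le82$. ∎

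### A.2 Proof of Lemma 3.2

Suppose the unbanned voters with $\|z_j-z_i\|\le1/2$ have weight greater than $1/2$. In every batch their reports are pairwise within distance $1$, so none of them is ever deleted. The call must then stop in step 3, with $k=K$ and $\|\bar x\|<3$. The last report of $i$ is within $1/2$ of a report in $A$, which is within $2$ of $\bar x$. Thus $\|x_i\|<6$. ∎

### A.3 Proof of Lemma 3.3

The occurrence, level and query point of a batch are determined before its samples are drawn. We may therefore apply (1) conditionally to each batch and sum using Lemma 3.1.

**(a)** Batch $\beta$ contributes at most $64\kappa^2\lambda_\beta^2+2\nu\lambda_\beta$ in conditional expectation. The sum is at most $5248\kappa^2+2\Gamma\nu$.

**(b)** We have $\mathbb E\sum_\beta\|\xi_{i,\beta}\|^2\le\Gamma\nu\le\rho$. Apply Markov's inequality.

**(c)** For $j\in H\cap G$, split $I_j$ into a gradient part and a noise part. Since $\lambda_k=2\lambda_{k-1}$ and $\kappa\varepsilon\le\varepsilon_0/2$, the gradient part is
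$$\lambda_0\Big(\frac{\langle\nabla f_j(w),u\rangle}{\varepsilon_0}-1\Big)\le\lambda_0\Big(\frac{\langle\nabla f_i(w),u\rangle}{\varepsilon_0}-\frac12\Big)\le\frac{\lambda_0L}{\varepsilon_0^2}\Big(f_i(w)-f_i\big(w-\tfrac{\varepsilon_0}{L}u\big)\Big).$$
The last step uses smoothness. These bounds telescope, so every partial sum is at most $\lambda_0L\Delta/\varepsilon_0^2\le1$. A ban therefore requires the accumulated noise part to exceed $1$.

Let $Y_j$ be this accumulated noise, frozen once it exceeds $1$. We define it for all $j\in H\cap G$, whether active or not. Let $\chi_j$ indicate that $Y_j$ is not yet frozen. In step 4, $Y_j$ changes by
$$\chi_j\langle c_1\xi_j+c_2\xi_j',u\rangle,\qquad |c_1|,|c_2|\le2,$$
where $c_1,c_2$ do not depend on $j$, and $\xi_j,\xi_j'$ come from the current stay.

Let $Y^*$ be the largest value of $\|Y\|$ during the call. Expanding the squares gives, for every choice of the directions $u$,
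$$(Y^*)^2\le4\sum_\beta\Big\|\sum_j\chi_jY_j\xi_{j,\beta}\Big\|+8\sum_\beta\sum_j\|\xi_{j,\beta}\|^2 .$$
Here $\chi_j$ and $Y_j$ take their values at the start of the stay containing $\beta$. They are known before batch $\beta$, so the first norm has conditional expectation at most $\|Y\|\sqrt{\lambda_\beta\nu}$.

By Lemma 3.1 and Cauchy–Schwarz, $\sum_\beta\sqrt{\lambda_\beta}\le\Gamma2^{K/2}$. Therefore
$$\mathbb E(Y^*)^2\le4\Gamma\sqrt{2^K\nu}\;\mathbb EY^*+8n\Gamma\nu .$$
The left side is finite because the number of batches is bounded. It follows that
$$\mathbb E(Y^*)^2\le16\Gamma^22^K\nu+16n\Gamma\nu\le16n\rho.$$
The number of banned members of $H$ is at most $(Y^*)^2$. ∎

### A.4 Proof of Proposition 3.4

Make $J_0=\lfloor\log_2M\rfloor+1$ calls with uniform weights. After each call, revoke the votes of those $j$ with $\|z_j-z_i\|>1/2$. By Lemma 3.2, if $i$ is never satisfied, no voter remains.

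For $j\in H$, the gradient part of $z_j-z_i$ has norm at most $8\sqrt{82}\,\kappa\le1/4$. The noise part has norm greater than $1/4$ with probability at most $32\rho$. By Lemma 3.3(c), a uniformly chosen $j\in H$ therefore keeps its vote with probability at least $1-48\rho J_0$.

By Lemma 3.3(b), $i$ records a $7\varepsilon_0$-stationary point with probability at least $1-49\rho J_0$. This is at least $1/2$ once $t\ge C\Gamma^2J_0T^*(n)$. Repeat $O(\ln(1/\delta))$ times and select a point as in step 2 of Algorithm 3, which is analyzed in Appendix B.1. ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Theorem 4.1

Fix an honest client $i$ that meets the condition on $T$, and define $H,n,\rho$ as in Lemma 3.3.

**Step 1: Parameters.** We have $s\le1/2000$ and $s\sqrt\ell\le1$. Also $\ln(1/p)\le1+2000sh/\sqrt\ell$, so
$$\ell+\ln(1/p)=O\big(1+\kappa^2\ln M+(\kappa\ln M)^{2/3}\big).$$
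Further, $J,Q,1/s=O(\Lambda)$, $\Gamma=O(\Lambda^2)$, $P=O(\Lambda/p)$ and $2^K=O(N)$. The condition on $T$ thus ensures $B\ge1$ and
$$\rho\le\min\{s^2/8,\ p/(50J2^\ell)\}. \tag{2}$$
In particular, Lemma 3.3(a) gives $\mathbb E\|z_i-z_j\|^2\le s^2$ in every call shared by $i$ and some $j\in H$.

**Step 2: One split.** Put
$$\eta_{ij}=1-\sqrt{q_iq_j}-\sqrt{(1-q_i)(1-q_j)} .$$
Since $q_i,q_j\in[1/4,3/4]$, we have $(q_i-q_j)^2/3\le\eta_{ij}\le(q_i-q_j)^2$. Averaging over $\phi$ and then over $g$ gives
$$\mathbb E(q_i-q_j)^2=\tfrac1{16}\big(1-e^{-\|z_i-z_j\|^2/2}\big).$$
Hence, given the signatures,
$$\tfrac1{48}\big(1-e^{-\|z_i-z_j\|^2/2}\big)\le\mathbb E\eta_{ij}\le\tfrac1{32}\|z_i-z_j\|^2 . \tag{3}$$

**Step 3: The choice of leaves.** Let $\mathrm{BC}_{ij}=\sum_v\sqrt{\pi_i(v)\pi_j(v)}$, summed over leaves. Let $\mathrm{TV}$ be the total variation distance between the two leaf distributions. Cauchy–Schwarz gives $\mathrm{TV}\le\sqrt{2(1-\mathrm{BC}_{ij})}$.

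Client $j$ chooses its leaf with law $\pi_j$, so $i$ and $j$ agree with probability at most $\sum_v\min\{\pi_i(v),\pi_j(v)\}$. The first pair $(v_r,U_r)$ accepted by either client is accepted by both with probability $(1-\mathrm{TV})/(1+\mathrm{TV})$. Given the two distributions, it follows that
$$1-2\sqrt{2(1-\mathrm{BC}_{ij})}\le\Pr(i,j\text{ choose the same leaf})\le\mathrm{BC}_{ij}. \tag{4}$$

**Step 4: The group of an unsatisfied client shrinks.** Let $U$ indicate that $i$ has not yet been satisfied in the current run. During a stage of its group $G$, consider
$$U\sum_v e^{|v|/1000}\sum_{j\text{ a current voter of }G}\sqrt{\pi_i(v)\pi_j(v)} .$$
The outer sum is over the leaves of the tree built so far, and $|v|$ is the depth of $v$.

Suppose $v$ is processed and $U$ remains $1$. By Lemma 3.2 and (3), the inner sums of its two children have expected total at most
$$1-\frac{1-e^{-1/8}}{96}\le e^{-1/1000}$$
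times the inner sum of $v$. This uses the choice $a_j\propto\sqrt{\pi_j(v)}$. Bans only decrease the other terms, so the displayed potential is a supermartingale.

Let $X$ be the number of voters in the group of $i$. By (4), each stage multiplies $\mathbb E[UX]$ by at most $e^{-\ell/1000}$. At the end of the run,
$$\Pr(U=1,\ X\ge1)\le Me^{-\ell J/1000}\le\tfrac18e^{-\ell J/2000}\le p/8. \tag{5}$$

**Step 5: Neighbors stay together.** Suppose $j\in H$ starts a stage in the group of $i$. Telescoping over the tree gives
$$1-\mathrm{BC}_{ij}=\sum_{v\text{ internal}}\sqrt{\pi_i(v)\pi_j(v)}\;\eta_{ij}(v).$$
The coefficient at $v$ is known before $v$ is processed, and the coefficients at each depth sum to at most $1$. By (3) and Step 1, $\mathbb E(1-\mathrm{BC}_{ij})\le\ell s^2/32$.

By (4) and Jensen's inequality, $i$ and $j$ stay together with conditional probability at least $1-s\sqrt\ell/2\ge e^{-s\sqrt\ell}$. They therefore stay together throughout the run with probability at least $p$.

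**Step 6: One run.** Client $i$ takes part in at most $J2^\ell$ calls. Choose $j$ uniformly from $H$. By Step 5 and Lemma 3.3(c), $j$ ends as a voter in the group of $i$ with probability at least $p-16\rho J2^\ell$. On that event $X\ge1$.

Combining this with (5), Lemma 3.3(b) and (2), client $i$ records a $7\varepsilon_0$-stationary point with probability at least
$$p-p/8-17\rho J2^\ell\ge p/2.$$
This holds conditionally on earlier runs. So all $P$ runs fail with probability at most $\delta/(2M)$.

**Step 7: Selection.** An average of $t$ gradients has error greater than $\varepsilon_0/2$ with probability at most $4\nu\le1/4$. By Hoeffding's inequality, all medians are within $\varepsilon_0/2$ of the true gradient norms, except with probability $Pe^{-Q/8}\le\delta/(2M)$. The selected point then has gradient norm at most $8\varepsilon_0=\varepsilon$. A union bound over clients completes the proof. ∎

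### B.2 Proof of Corollary 4.2

Take $\kappa=\kappa_0/\ln(8M)$. Run Algorithm 3 for each $\varepsilon^2=2^{-a}L\Delta$ with integer $0\le a\le\lceil\log_2T\rceil$, sharing half of the rounds and half of $\delta$ equally. With the remaining rounds, each client selects among these outputs and $w_0$ as in Step 7. This adds $\tilde O(\sigma/\sqrt T)$ to the best gradient norm.

With suitable logarithmic factors in the claimed bound, the condition of Theorem 4.1 holds whenever $\varepsilon^2$ is at least that bound. If the bound is at most $L\Delta$, some such grid value lies within a factor $2$ of it. Otherwise $w_0$ suffices, since $\|\nabla f_i(w_0)\|^2\le2L\Delta$. Outputting $w_0$ also covers budgets too small for the selection step. ∎

## Appendix C. Proof of Theorem 5.1

Notation in this appendix is local. We work at unit scale with $w_0=0$ and rescale at the end.

### C.1 One Chain

Fix integers $m,q\ge1$. Let $\psi:\mathbb R^q\to[0,1]$ be smooth and radially nonincreasing, equal to $1$ within radius $1/4$ and to $0$ from radius $1/2$ onward. Its gradient and Hessian can be bounded independently of $q$.

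For a *key* $\iota\in[q]^m$, a *gate* $\gamma\in[0,1]$ and $v=(v_1,\dots,v_m)\in(\mathbb R^q)^m$, set
$$\Psi_0=\gamma,\qquad \Psi_k=\psi(v_k-e_{\iota_k}),\qquad \Phi_k=e^{-\|v_k-e_{\iota_k}\|^2},$$
$$F_{\iota,\gamma}(v)=-\sum_{k=1}^m\Psi_{k-1}\Phi_k,\qquad V(v)=\tfrac12\sum_{k=1}^m(\|v_k\|-1)_+^2 .$$
Each summand of $F$ involves at most two adjacent blocks. Hence $-m\le F\le0$, $\|\nabla F\|\le C\sqrt m$ and $\|\nabla^2F\|\le C$. The gradient of $V$ is $1$-Lipschitz.

Say that $v$ *names* entry $k$ of the key if $\|v_k-e_{\iota_k}\|<1/2$. For given $v$ and $k$, this holds for at most one value of $\iota_k$.

**Lemma C.1.** If $\gamma=1$ and $v$ does not name entry $m$, then $\|\nabla(F_{\iota,\gamma}+V)(v)\|\ge c$.

*Proof.* Take the first $k$ with $r=\|v_k-e_{\iota_k}\|>1/4$. Then $\Psi_{k-1}=1$. Differentiate in block $k$ along $(v_k-e_{\iota_k})/r$. Summand $k$ contributes $2re^{-r^2}$. Summand $k+1$, if present, contributes a nonnegative amount. The function $V$ contributes at least $(\|v_k\|-1)_+^2/r\ge(r-2)_+^2/r$. The total is bounded below by a positive constant on $r>1/4$. ∎

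### C.2 Objectives and Oracles

Let $D=\lfloor\log_2M\rfloor$, $W=2D$ and $R=8mD^{3/2}$. Give $2^D$ of the clients the distinct positions $x_j\in\{\pm D^{-1/2}\}^D$. The other clients have the zero objective.

We use $W$ diagonally shifted grids in $\mathbb R^D$, a standard device (Chan, 1998). Let $\varphi:\mathbb R\to[0,1]$ be smooth, zero outside $(0,W)$ and one on $[1/2,W-1/2]$, with $|\varphi'|,|\varphi''|\le C$.

For $g\in[W]$ and $u\in\mathbb Z^D$, the *cell* $S=(g,u)$ is the open cube on which every $y_a/m-g-Wu_a$ lies in $(0,W)$. Each of its points is within $R/8$ of its center $o_S$. Define
$$\chi_S(y)=\prod_{a=1}^D\varphi(y_a/m-g-Wu_a),\qquad \gamma_{j,S}=\min\big\{1,\ (2-4\|o_S/R-x_j\|)_+\big\}.$$

Each client has a *table* that assigns a key $\iota(j,S)$ to every cell. With $z=(z_1,\dots,z_W)$ and a large absolute constant $A$, its objective is
$$f_j(y,z)=\frac A{2R}\|y-Rx_j\|^2+\frac1W\sum_{g=1}^W\Big[V(\sqrt Wz_g)+\sum_{S\text{ in grid }g}\chi_S(y)F_{\iota(j,S),\gamma_{j,S}}(\sqrt Wz_g)\Big].$$
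A query $(y,z)$ *visits* the cells containing $y$, at most one per grid. In a visited cell of grid $g$, it names the entries named by $\sqrt Wz_g$.

**The oracle.** In each visited cell, let $k^*$ be the largest named entry, or $0$ if none is named. Summands beyond $k^*+1$ vanish together with their gradients. The *frontier term* is $-W^{-1}\chi_S\Psi_{k^*}\Phi_{k^*+1}$, and is absent if $k^*=m$.

The oracle draws one $\beta\sim\mathrm{Bernoulli}(p)$. It returns $\nabla f_j$ with the gradients of all frontier terms multiplied by $\beta/p$. This estimate is unbiased.

**Lemma C.2.**

- (a) $\nabla f_j$ is $C$-Lipschitz, and $f_j(0)-\inf f_j\le CmD^{3/2}$.
- (b) If $(y,z)$ names entry $m$ in no visited cell, then $\|\nabla f_j(y,z)\|\ge c_1$, for an absolute constant $c_1>0$.
- (c) If $i$ and $j$ have the same table, then $\|\nabla f_i-\nabla f_j\|\le C\|x_i-x_j\|$ everywhere.
- (d) The oracle has variance at most $C(1-p)/p$.

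*Proof.* Let $k_g$ count the coordinates $a$ for which $y_a/m$ is at distance less than $1/2$ from $g+W\mathbb Z$. Each coordinate is counted for at most one grid, so $\sum_gk_g\le D$. The visited cell of grid $g$ satisfies
$$\|\nabla\chi_S\|\le C\sqrt{k_g}/m,\qquad\|\nabla^2\chi_S\|\le Ck_g/m^2 .$$
At least $D$ grids have $k_g=0$, and each of these has a visited cell with $\chi_S(y)=1$.

(a) Consider the Hessian of the chain terms. Its $zz$ part is block diagonal with norm at most $C$. Its $yy$ part has norm at most $C\sum_gk_g/(Wm)\le C$. Its $yz$ part has squared norm at most $C\sum_gk_g/(Wm)\le C$. The remaining terms have $C$-Lipschitz gradients. Finally, $f_j(0)\le AR/2$ and $f_j\ge-m$.

(b) The $y$-gradient of the chain terms has norm at most $C\sum_g\sqrt{k_g}/W\le C$, independently of $A$. So for $A$ large enough, $\|\nabla_yf_j\|\ge1$ whenever $\|y-Rx_j\|>R/8$. Otherwise every visited cell has gate $1$. Lemma C.1 then gives $\|\nabla_{z_g}f_j\|\ge c/\sqrt W$ for at least $W/2$ grids.

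(c), (d) Suppose $|G_g|,\|\nabla G_g\|\le\omega$. By the same estimates, $W^{-1}\sum_g\chi_{S_g}(y)G_g(\sqrt Wz_g)$ has gradient norm at most $C\omega$, where $S_g$ is the visited cell of grid $g$. Applying this to the frontier terms proves (d). For (c), apply it with $G_g=(\gamma_{j,S_g}-\gamma_{i,S_g})\Phi_1$, noting that the gates differ by at most $4\|x_i-x_j\|$. The quadratic terms add $A\|x_i-x_j\|$. ∎

### C.3 A Hidden Neighborhood

Fix $0<\alpha\le1/256$. Choose a uniform vertex of the hypercube. Obtain $X_1,\dots,X_n$ from it independently, by flipping each coordinate with probability $\alpha$. Let $H$ consist of the clients at these positions. They share one table, and every other client has its own. All entries of these tables are independent and uniform.

Call $H$ *good* if the $X_a$ are distinct and pairwise within distance $4\sqrt\alpha$. The distance condition holds if each $X_a$ has at most $2\alpha D$ flips. A Chernoff bound therefore gives
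$$\Pr(H\text{ is not good})\le n^2e^{-\alpha D}+ne^{-\alpha D/3}. \tag{6}$$

Let the protocol see all oracle answers, and treat each output as one additional query. Order the queries by round and then by client.

A client *enters* a cell if it visits the cell and has a positive gate there. A *collision* occurs once one member of $H$ has entered a cell and another member has visited it, in either order.

**A truncated oracle.** Let $s_j$ count the earlier queries of $j$ with $\beta=1$. Entry $k$ in cell $S$ is *closed* for $j$ if $\gamma_{j,S}=0$ or $k>s_j$. The truncated oracle treats closed entries as unnamed, setting their $\Psi_k$ to zero.

Its answer depends on the table only through entries $k\le s_j+\beta$ of the cells just entered. We declare all these entries *exposed*. Given $H$ and the past, the unexposed entries remain independent and uniform.

**Collisions are rare.** Run the protocol with the truncated oracle, and stop at the first query that creates a collision. Until then, no entry is exposed to two clients. The stopped process therefore has the same joint law with $H$ as in the experiment where all clients have independent tables. In that experiment, the full transcript is independent of $H$.

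Fix such a transcript. Let $\mathcal A_S$ be the set of positions $x_j$ such that $j$ visits $S$ and $\|o_S/R-x_j\|\le3/4$. Under the uniform measure $\mu$ on the hypercube,
$$\sum_S\mu(\mathcal A_S)\le W(T+1),\qquad \mu(\mathcal A_S)\le e^{-D/5}.$$
For the second bound, each $x\in\mathcal A_S$ has inner product at least $\sqrt7/4$ with the unit vector in direction $o_S$. Hoeffding's inequality then gives $e^{-7D/32}$.

Entering $S$ requires $\|o_S/R-x_j\|<1/2$, and $4\sqrt\alpha\le1/4$. So if $H$ is good, a collision puts two of the $X_a$ in the same set $\mathcal A_S$.

The small-set expansion theorem (O'Donnell, 2014, Section 9.5) states that $\varrho$-correlated uniform vertices $X,X'$, with $0\le\varrho\le1$, satisfy
$$\Pr(X,X'\in\mathcal A)\le\mu(\mathcal A)^{2/(1+\varrho)}.$$
Here $\varrho=(1-2\alpha)^2$, so the exponent is at least $1+\alpha$. Summing over cells and pairs, and adding (6),
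$$\Pr(H\text{ is not good, or a collision occurs})\le n^2\big(W(T+1)+2\big)e^{-\alpha D/5}. \tag{7}$$

**The truncation is rarely noticed.** Consider a query such that no collision has occurred up to and including it. Every entry closed for its client in a visited cell is unexposed. Indeed, that client has not exposed it, and exposure by another member of $H$ would imply a collision. The query therefore names a closed entry with probability at most $Wm/q$.

Take $q=20M(T+1)Wm$. The probability that this happens at any such query is then at most $1/20$. As long as no closed entry is named, the true and truncated oracles give identical answers.

### C.4 Completing the Proof

Replace $f_j(w)$ by $(a^2/L')f_j(L'w/a)$, where $a=2\varepsilon/c_1$ and $L'=L/C$, and rescale the oracle accordingly. Choose
$$m=\lfloor cN/D^{3/2}\rfloor\ge1,\qquad p=\min\{1,C/\tau\},\qquad \alpha=c\kappa^2 .$$
By Lemma C.2, suitable constants ensure three properties:

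- Assumptions 2.1 and 2.2 hold.
- A good $H$ is contained in $H_i(\kappa\varepsilon)$ for each $i\in H$.
- The gradient lower bound in Lemma C.2(b) becomes $2\varepsilon$.

Now choose the constants in the theorem so that
$$T\le\min\{m/(20p),N\tau\},\qquad N\ge\max\{W,80\},\qquad e^{\alpha D/5}\ge(nN\tau)^3.$$
Then (7) is at most $4/(nN\tau)\le1/20$. By Markov's inequality, the client $i$ at $X_1$ has at least $m$ queries with $\beta=1$ with probability at most $1/20$.

Thus, with probability at least $17/20$, the set $H$ is good, the two oracles agree throughout, no closed entry is named, and entry $m$ is still closed for $i$ in every cell. On this event, Lemma C.2(b) gives $\|\nabla f_i(\hat w_i)\|\ge2\varepsilon$.

By averaging, there are a fixed good $H$, a client $i\in H$ and fixed tables for which $i$ fails with probability at least $17/20$. The dimension $D+Wmq$ is polynomial in $M$. ∎
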